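# Persistent Homology Matches Weisfeiler–Lehman: A Proof Without Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horn et al. showed that two graphs distinguished by the Weisfeiler–Lehman test have different 0-dimensional persistence diagrams under some injective filtration. Their proof builds a filtration from the vertex labels, perturbs it until it is injective, and argues that the diagrams remain different. We replace these three steps by a two-sentence argument. It applies to *every* filtration whose values determine the labels. This class contains all injective filtrations, the labels themselves, and all functions within distance less than 1/2 of the labels.

## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the Weisfeiler–Lehman label refinement test, WL[1] [8, 9, 10]. To go beyond this bound, Horn et al. [6] introduced TOGL, a layer that learns a filtration of a graph and computes its persistent homology. Their main theorem [6, Theorem 2] says that whenever WL[1] separates two graphs, so does the 0-dimensional persistence diagram of some *injective* filtration. They ask for injectivity because it guarantees that the layer is differentiable [5].

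The original proof starts by making the filtration a function of the labels. Equal labels then force ties, and two further lemmas are spent on removing them. We reverse the dependence and ask that *the labels be a function of the filtration*. An injective filtration meets this requirement automatically, so nothing has to be repaired.

**Our contributions.** We prove the theorem directly from the definition of a persistence diagram, with no auxiliary lemma. The same argument gives the two other conclusions of the original proof: (i) the labels themselves form a separating filtration, and (ii) the injective filtration can be taken arbitrarily close to them. We also show that the filtration can be chosen one graph at a time, so that isomorphic graphs receive equal diagrams.

## 2 Background: Computational Topology

Let $G=(V,E)$ be a finite undirected graph. A *filtration function* $f\colon V\to\mathbb R$ defines nested subgraphs $G_t$, where $G_t$ is induced by the vertices with $f(v)\le t$. Each vertex creates a connected component, which is destroyed when it merges with an older one.

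Formally, order the vertices by increasing value of $f$, breaking ties arbitrarily. Let $d(v)$ be the least $t\ge f(v)$ such that a path in $G_t$ joins $v$ to an earlier vertex, with $d(v)=\infty$ if there is no such $t$. The *0-dimensional persistence diagram* is the multiset

$$\mathcal D_0(G,f)=\{\!\{\,(f(v),d(v)) : v\in V\,\}\!\}. \tag{1}$$

This is the convention of [6, Section 2]: there is one tuple per vertex, and tuples of the form $(t,t)$ are kept.

The diagram does not depend on how ties are broken, although our main proof does not need this. For $s\le t$, the tuples with $f(v)\le s$ and $d(v)>t$ count the components of $G_t$ that meet $G_s$. These counts, together with the values of $f$, determine (1).

**Notation.** WL[1] starts from vertex labels $c_0(v)\in\mathbb N$, which are constant for unlabelled graphs, and sets

$$c_{h+1}(v)=\operatorname{hash}\bigl(c_h(v),\{\!\{c_h(w): vw\in E\}\!\}\bigr).$$

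Here hash is an injective map into $\mathbb N$, shared by all graphs. The label sequences of $G=(V,E)$ and $G'=(V',E')$ *diverge at iteration $h$* if some label occurs a different number of times under $c_h$ on $V$ and on $V'$. We take $V$ and $V'$ to be disjoint, and write a filtration of both graphs as one function on $V\cup V'$. Isomorphisms are understood to preserve $c_0$, and hence every $c_h$.

## 3 Related Work

The proof of Horn et al. has three parts. They first separate the diagrams by filtering with the labels [6, Theorem 3]. They then remove ties by an iterative procedure [6, Lemma 1]. Finally, they argue that the modified diagrams still differ [6, Lemma 2]. Ballester and Rieck [2, Theorem 3] reprove the first part by the same method. They also treat higher-order tests by encoding a graph invariant in a constant filtration [2, Theorem 1]. Neither of these two constructions is injective in general.

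The closest work is that of Immonen, Souza and Garg [7]. For filtrations given by an injective function of vertex *colours*, they show that creation times correspond to colours, so that different colour counts yield different diagrams [7, Lemma 5]. This is the shortest treatment of the first part that we know. They also observe that filtrations injective on *vertices* can separate isomorphic graphs [7, Lemma 1], and therefore restrict their attention to colour-based filtrations.

The idea of reading vertex values off a diagram is thus not ours. It appears in [6, 7], and earlier in the graph reconstruction method of Belton et al. [3]. Diagrams that keep diagonal tuples for this purpose are called *augmented* or *verbose* [4]. What we add is condition (2) below, under which this one idea proves the whole theorem, including injectivity.

## 4 Label-Determining Filtrations

We say that $f\colon V\cup V'\to\mathbb R$ *determines the labels* at iteration $h$ if

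$$f(v)=f(w)\ \Longrightarrow\ c_h(v)=c_h(w)\qquad\text{for all } v,w\in V\cup V'. \tag{2}$$

Every injective function satisfies (2), and so does $c_h$ itself.

### 4.1 Expressive Power

**Theorem 1.** *Suppose that the WL[1] label sequences of $G$ and $G'$ diverge at iteration $h$. Then $\mathcal D_0(G,f)\neq\mathcal D_0(G',f)$ for every $f$ satisfying (2), and in particular for every injective $f$.*

*Proof.* If the diagrams were equal, matching their tuples would give, by (1), a bijection $V\to V'$ that preserves $f$. By (2) it would also preserve $c_h$, so each label would occur equally often in both graphs, a contradiction. ∎

Numbering the vertices of $V\cup V'$ gives an injective $f$. This completes the proof of the main theorem of Horn et al. [6, Theorems 2 and 4]. Taking $f=c_h$ gives its weak version [6, Theorem 3].

### 4.2 Approximation & Invariance

The original proof also places the injective filtration near the labels, which matters because the labels are what a GNN can approximate. This is another case of Theorem 1, now with an explicit tolerance.

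**Corollary 1.** *Under the hypothesis of Theorem 1, every $f$ with $\|f-c_h\|_\infty<1/2$ separates the two diagrams. There are injective such functions arbitrarily close to $c_h$.*

*Proof.* Rounding $f(v)$ to the nearest integer gives $c_h(v)$, so (2) holds. Given $0<\epsilon\le 1/2$, list the vertices as $v_1,\dots,v_N$ and set

$$f(v_i)=c_h(v_i)+\frac{\epsilon\, i}{N+1}. \tag{3}$$

Then $\|f-c_h\|_\infty<\epsilon$, and the values of $f$ have distinct fractional parts. ∎

Theorem 1 also explains why the mere existence of an injective filtration is so easy to obtain. A function injective on $V\cup V'$ separates any two non-empty graphs, even isomorphic ones, because they share no creation time (compare [7, Lemma 1]). The filtration $c_h$ does not have this defect, but it has ties.

Differentiability only requires distinct values within each graph [6, Theorem 1]. One may therefore ask for a stronger statement than that of Horn et al.: a single rule, injective on each graph, whose diagram is an isomorphism invariant. The standard device of taking a lexicographic minimum, familiar from canonical labelling [1], supplies such a rule.

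**Corollary 2.** *Fix $h$ and $0<\epsilon\le1/2$. One can assign to every graph $G$ an injective function $f_G$ on its vertices, with $\|f_G-c_h\|_\infty<\epsilon$, such that*

*(i) $\mathcal D_0(G,f_G)=\mathcal D_0(G',f_{G'})$ whenever $G$ and $G'$ are isomorphic, and*

*(ii) $\mathcal D_0(G,f_G)\ne\mathcal D_0(G',f_{G'})$ whenever their label sequences diverge at iteration $h$.*

*Proof.* Each listing of the vertices of $G$ alone defines an injective function by (3). Let $f_G$ be one of these functions whose diagram, written as a sorted list, is lexicographically least. An isomorphism carries listings to listings and preserves $c_h$. Isomorphic graphs thus have the same set of candidate diagrams, which proves (i). For (ii), apply the first assertion of Corollary 1 to the function equal to $f_G$ on $V$ and to $f_{G'}$ on $V'$. ∎

**Comparison and limitations.** The shortest earlier route to the injective statement that we know combines [7, Lemma 5] with [6, Lemmas 1 and 2]. The proof of Theorem 1 uses only the observation behind the first of these three results. It modifies no filtration, uses no stability argument, and never inspects a destruction time. Like the original theorem, our results do not say which filtration training will find. Corollary 2 is an existence statement, and its search over listings is not efficient.

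## 5 Examples

**Strictly greater expressivity.** For completeness, we recall the example of Horn et al. Let $G$ consist of two disjoint triangles and let $G'$ be a hexagon, both unlabelled. Each is 2-regular on six vertices. By induction, all twelve vertices share one label at every iteration, so WL[1] does not separate the graphs.

On the other hand, $d(v)=\infty$ exactly when $v$ is the first vertex of its connected component. Under every filtration, the diagram of $G$ therefore has two tuples with destruction time $\infty$, while that of $G'$ has one. With Theorem 1, this shows that persistent homology is *strictly* more expressive than WL[1]. The example applies equally to the invariant diagrams obtained from $c_h$ and from Corollary 2.

**The role of diagonal tuples.** Suppose that tuples $(t,t)$ are discarded, as is common outside graph learning. The label sequences of an unlabelled triangle and an unlabelled square diverge, since the graphs have different sizes. Yet any function of the labels takes a single value $a$ on both, and both diagrams reduce to $\{\!\{(a,\infty)\}\!\}$. Hence every proof of the case $f=c_h$ must use the diagonal tuples in (1).

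The injective case holds under either convention. If $f$ is injective on $V\cup V'$ and $m$ is its least value, then $(m,\infty)$ lies in exactly one of the two diagrams.

## 6 Conclusion

A 0-dimensional persistence diagram records the multiset of filtration values, and hence the counts of any labels that those values determine. The expressivity theorem of Horn et al., its weak version, and its robustness under approximation are all instances of this fact. The argument never uses the WL[1] update rule, so it applies unchanged to any other isomorphism-invariant labelling of the vertices by integers.
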